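# One-Pass Bandits for Every Multinomial Model: General Regret Bounds and Near-Optimal Storage Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which nonlinear bandit problems can be solved without storing the history. One-pass algorithms such as that of Zhang and Sugiyama for the multinomial logistic bandit rely on the curvature of a convex loss. We show that, on a fixed arm set, no such structure is needed. For any class of $2^D$ models with $K+1$ outcomes and any number of arms, we give an algorithm that keeps $\mathcal O((D+K)\log T)$ bits between rounds. Up to logarithmic factors, it matches the general regret bound given by the decision-estimation coefficient. A second algorithm with the same storage has regret $\widetilde{\mathcal O}(D\,R(\lceil T/D\rceil)+\sqrt{DT})$, where $R$ is the minimax regret with unlimited storage. Thus, for every Lipschitz parametric model of fixed size, $\mathcal O(\log^2T)$ bits attain the minimax rate up to logarithmic factors whenever that rate is at least $\sqrt T$. Lower bounds show that the terms $D$ and $K$ in the storage, and the factor $D$ in the regret, are necessary up to logarithmic factors. The results concern storage only, and the algorithms are not computationally efficient in general.

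## 1 Introduction

In many bandit problems an action produces one of several outcomes, whose probabilities depend nonlinearly on an unknown parameter. The multinomial logistic bandit (MLogB) [2] is the standard example. Its first algorithms refit a maximum likelihood estimator on all past data. Building on the binary case [3, 4], Zhang and Sugiyama [1] showed that the data can be discarded: one parameter estimate and one curvature matrix suffice for $\sqrt T$ regret. Later work extended this to generalized linear models [5], sharpened the regret [6], and sketched the matrix [7].

These methods replace each loss by a quadratic surrogate, using convexity and control of the curvature. Convexity is lost as soon as two outcomes are merged, users come from a mixture of types, or the logits are computed by a neural network. The Estimation-to-Decisions (E2D) algorithm [8] handles all such models, but it keeps either the history or one weight per model.

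Passive learning suggests that this cost might be unavoidable. Learning an $n$-bit parity from random examples with label bias $\epsilon$ requires $\Omega(n^2/\epsilon^2)$ bits or exponentially many examples [10, 11, 12]. That is the size of an entire sample large enough to identify the parity. We show that a learner who can repeat an arm faces no such obstacle.

Table 1: Regret and storage on a fixed arm set. The coefficient $\mathrm{dec}_\gamma$ and the minimax regret $R$ are defined in Section 2.1. The MLogB rows show leading terms for $d$-dimensional arms.

| Model | Algorithm | Regret | Storage | Polynomial time |
|---|---|---|---|---|
| MLogB | OFUL-MLogB [1] | $\widetilde{\mathcal O}(Kd\sqrt T)$ | $\mathcal O(K^2d^2)$ reals | yes |
| MLogB | Corollary 1 | $\widetilde{\mathcal O}(Kd\sqrt T)$ | $\widetilde{\mathcal O}(Kd)$ bits | no |
| any | E2D [8] | $\mathcal O(T\,\mathrm{dec}_\gamma+\gamma D)$ | history, or $2^D$ weights | no |
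| any | Theorem 2 | $\widetilde{\mathcal O}(T\,\mathrm{dec}_\gamma+\gamma D)$ | $\widetilde{\mathcal O}(D+K)$ bits | no |
| any | Theorem 3 | $\widetilde{\mathcal O}(D\,R(\lceil T/D\rceil)+\sqrt{DT})$ | $\widetilde{\mathcal O}(D+K)$ bits | no |

**Our Results.** Up to a logarithmic factor, it is enough to have room for the name of one model and for one histogram of outcomes.

- We construct a one-pass estimator for an arbitrary model class. It has cumulative error $\widetilde{\mathcal O}(D)$ and uses $\mathcal O((D+K)\log T)$ bits (Theorem 1). Neither bound depends on the number of arms.
- With this storage we match the E2D bound (Theorem 2). We also compete directly with the best algorithm that has unlimited storage (Theorem 3). Both results extend to episodic reinforcement learning with finitely many states (Corollary 2).
- We prove that both storage terms, and the overhead in Theorem 3, are optimal in the worst case up to logarithmic factors (Theorem 4).

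## 2 Bandits with a General Multinomial Model

This section defines the problem, the storage cost, and the two regret benchmarks.

### 2.1 Problem Formulation

A *model* $f$ assigns to each arm $x\in\mathcal X$ a distribution $f(x)$ on $\mathcal Y=\{0,\dots,K\}$. The learner knows a class $\mathcal F$ containing the true model $f_*$, and a reward function $\rho:\mathcal X\times\mathcal Y\to[0,1]$. In round $t$ it selects $x_t$ and observes $y_t\sim f_*(x_t)$. Write

$$r_f(x)=\mathbb E_{y\sim f(x)}\rho(x,y),\qquad \mu_f=\max_x r_f(x),\qquad \mathrm{gap}_f(x)=\mu_f-r_f(x).$$

The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathrm{gap}_{f_*}(x_t)$.

**Storage Cost.** An algorithm *uses $M$ bits* if

$$x_t=\mathsf{act}_t(s_t,u_t),\qquad s_{t+1}=\mathsf{upd}_t(s_t,u_t,y_t),$$

where $s_t\in\{0,1\}^M$ and the seeds $u_t$ are fresh and independent. The maps are fixed in advance and may depend on $\mathcal F$ and $T$. This is the finite-state model used for memory lower bounds [10, 13]. It counts everything carried between rounds and does not charge for computation.

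**Two Benchmarks.** Let $R(n)$ be the minimax regret on $\mathcal F$ at horizon $n$ with unlimited storage. It is nondecreasing in $n$. The decision-estimation coefficient [8] is

$$\mathrm{dec}_\gamma=\sup_{\bar f\in\mathrm{conv}(\mathcal F)}\ \min_p\ \max_{f\in\mathcal F}\ \mathbb E_{x\sim p}\big[\mathrm{gap}_f(x)-\gamma\,\mathrm{Hel}^2(f(x),\bar f(x))\big].$$

Here $p$ ranges over distributions on arms and $\mathrm{Hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

### 2.2 Assumptions and Notations

**Assumption 1.** The arm set is finite, $|\mathcal F|\le2^D$ for an integer $D\ge2$, and $T\ge\max\{D,K+2,4\}$.

**Remark 1** (Parametric models). Suppose the models are indexed by a radius-$S$ ball in $\mathbb R^m$, and each $f(x)$ is $G$-Lipschitz in the parameter in total variation, with $S,G\ge1$. Let $\mathcal F$ be a $1/(GT^2)$-net of the ball, so that $D=\mathcal O(m\log(SGT))$. Replacing the true model by a nearest net point changes the law of a run by at most $1/T$, and the regret by $\mathcal O(1)$. Passing to a subclass does not increase $R$ or $\mathrm{dec}_\gamma$. Our upper bounds therefore cover these classes.

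**Other Notations.** We write $P[z]=\sum_yP(y)z(y)$. Estimation error is measured by

$$\Delta(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},$$

with $0/0=0$. It satisfies $\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2$. We abbreviate $\mathbb E_{x\sim p}\Delta(f(x),c(x))$ to $\mathbb E_p\Delta(f,c)$. Throughout,

$$L=\ln T,\qquad J=\lceil\log_2D\rceil,\qquad A=2^{14}(J+1)^2,$$
$$\ell=\lceil\log_2(7ADLT)\rceil,\qquad \Gamma=56ADL(1+L)+6.$$

The notation $\widetilde{\mathcal O}$ hides only logarithmic factors. In particular, $\ell=\mathcal O(\log T)$ and $\Gamma=\widetilde{\mathcal O}(D)$.

## 3 Storage-Efficient Algorithm

We first describe the difficulty, then give the algorithm and its guarantees, and finally explain the main construction.

### 3.1 Storage Concerns

When the plausible models are close together, one observation says very little. Keeping observations one by one then takes storage polynomial in $T$. We instead pull an arm for a whole batch of rounds, and record the batch only if it shrinks the *version space* $V$, the set of models not yet rejected.

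Two problems remain when $K$ is large. Keeping the counts of $D$ batches takes about $DK$ numbers. Also, detecting an error of size $\Delta$ can take far more than $1/\Delta$ pulls, so one bit of progress may not pay for the batch. We need records whose length and sampling cost are both proportional, up to logarithms, to the progress they make.

### 3.2 Algorithm and Guarantees

**A Dictionary of Tests.** Fix an arm $x$. A *bet* is a function $z:\mathcal Y\to[-\frac12,\frac12]$, and a *test* is a finite nonempty set $Z$ of bets. The test *keeps* a model $f$ if $f(x)[z]>0$ for every $z\in Z$. Its *power* at $f$ is

$$\min_{z\in Z}\ f(x)\Big[\frac z{1+z}\Big].$$

**Lemma 1.** *For every nonempty $V\subseteq\mathcal F$ and every arm $x$, there are a distribution $c_V(x)$ on $\mathcal Y$ and a set of tests $\mathcal D_V(x)$, each with an integer level $b\in[1,D]$, such that:*

1. *A test of level $b$ has at most $2^{b+1}$ bets. It keeps at least one and at most $2^{-b}|V|$ models of $V$.*
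2. *At most $2T\cdot4^b$ tests have level $b$.*
3. *If $f\in V$ and $\Delta(f(x),c_V(x))>1/T$, then some test has power at least $\Delta(f(x),c_V(x))/A$ at $f$.*

We call $c_V$ the *center* and use it as the estimate of $f_*$. A test of level $b$ makes $b$ bits of progress and can be named with $2b+\mathcal O(\log T)$ bits.

**One-Pass Estimation.** An *exploration rule* assigns a distribution $p_V$ on arms to each $V$. Fix a list $\widehat p_V$ of $2T^2(D+2)$ arms such that, for every $f\in\mathcal F$, the averages of $\mathrm{gap}_f$ and $\Delta(f,c_V)$ over the list are within $1/T$ of their means under $p_V$. Such a list exists by Hoeffding's inequality and a union bound. An arm can then be named by its position in the list.

---

**Algorithm 1** One-pass estimation by dictionary tests

**Input:** an exploration rule. Start with $V=\mathcal F$ and no records. For batches $j=1,2,\dots$:

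1. Draw $x$ uniformly from $\widehat p_V$.
2. Independently draw $n\in\{1,2,4,\dots,2^\ell\}$ with $\Pr[n\ge2^i]=2^{-i}$ for $0\le i\le\ell$.
3. Pull $x$ for $n$ rounds, keeping only the outcome counts $(n_y)_{y\in\mathcal Y}$.
4. A test in $\mathcal D_V(x)$ of level $b$ *fires* if $\prod_y(1+z(y))^{n_y}\ge2T^38^b$ for each of its bets $z$.
5. If any test fires, take one of the highest level. Record $j$, the position of $x$, and the name of the test. Replace $V$ by the models of $V$ that the test keeps.

---

The set $V$ is never stored, because the records determine it. Let $V_j$ be its value at the start of batch $j$, and put $\varepsilon_j=\mathbb E_{p_{V_j}}\Delta(f_*,c_{V_j})$. In the analysis we let batches continue past round $T$, which can only increase the regret.

**Theorem 1.** *For every exploration rule, Algorithm 1 uses $\mathcal O((D+K)\log T)$ bits in its first $T$ rounds, and*

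$$\Pr\Big[\sum_{j\le T}\varepsilon_j>\Gamma\Big]\le\frac2T,\qquad \mathbb E\sum_{j\le T}\varepsilon_j\le\Gamma.$$

*For $N\le T$, the expected regret of the first $N$ batches is at most*

$$\Big(1+\frac\ell2\Big)\Big(1+\mathbb E\sum_{j\le N}\mathbb E_{p_{V_j}}\mathrm{gap}_{f_*}\Big).\tag{1}$$

**Regret Guarantees.** Two choices of exploration rule give the main results.

**Theorem 2.** *For every class $\mathcal F$ and every $\gamma>0$, some algorithm using $\mathcal O((D+K)\log T)$ bits ensures, for all $f_*\in\mathcal F$,*

$$\mathrm{Reg}_T\le(1+\ell/2)\,(T\,\mathrm{dec}_\gamma+4\gamma\Gamma+1).$$

**Theorem 3.** *For every class $\mathcal F$, some algorithm using $\mathcal O((D+K)\log T)$ bits ensures, for all $f_*\in\mathcal F$,*

$$\mathrm{Reg}_T=\widetilde{\mathcal O}\big(D\,R(\lceil T/D\rceil)+\sqrt{DT}\big).$$

**Remark 2** (The rate in $T$ is preserved). If $R(n)\le Cn^\alpha$ with $C\ge1$ and $\alpha\in[\frac12,1]$, Theorem 3 gives $\widetilde{\mathcal O}(CD^{1-\alpha}T^\alpha)$. For a fixed parametric model as in Remark 1, $D=\mathcal O(\log T)$. Then $\mathcal O(\log^2T)$ bits give regret $\widetilde{\mathcal O}(R(T)+\sqrt T)$. This covers mixtures of logistic models and neural networks, with no identifiability assumption.

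**Applications.** In MLogB, $f_W(x)$ is the softmax of the logits $(0,Wx)$, where $\|x\|_2\le1$, $W\in\mathbb R^{K\times d}$ and $\|W\|_F\le S$. Let $\Psi(z)=\ln(1+\sum_ke^{z_k})$. As in [1], let $1/\kappa$ be the smallest eigenvalue of $\nabla^2\Psi(Wx)$ over all such $W$ and all arms.

**Corollary 1.** *MLogB admits regret $\widetilde{\mathcal O}(Kd\sqrt T+\kappa Kd^2)$ with $\widetilde{\mathcal O}(Kd)$ bits.*

Next consider episodic Markov decision processes with $N_s$ states, $H$ transitions per episode, and any finite action set. The initial law and the rewards are known, and returns lie in $[0,1]$. Arms are deterministic Markov policies, outcomes are state trajectories, and $T$ counts episodes.

**Corollary 2.** *Take any class of at most $2^D$ transition models, and let $T\ge\max\{HD,HN_s^2+2,4\}$. The bounds of Theorems 2 and 3 hold, up to logarithmic factors, with $HD$ in place of $D$. The storage is $\mathcal O((D+HN_s^2)\log T)$ bits.*

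### 3.3 Analysis

This section outlines Lemma 1. All proofs are in the appendices.

**Choosing the Center.** Call a bet *halving* if it keeps at most half of $V$. The center is the distribution at which the best halving bet is weakest. By duality, $K+2$ halving bets achieve that power against every distribution at once. They handle the models near the center.

**Growing Lists with Rising Thresholds.** A distant model $P$ is separated from the center $c$ by a linear statistic $\phi$ with large gain $P[\phi]-c[\phi]$. This statistic may have a long name and still reject few models. We therefore build greedy lists of statistics, of sizes $2,4,16,256,\dots$, and ask for slightly more gain from each successive list.

Take the first list that nearly reaches its threshold at $P$. The data can confirm both that one of its statistics has large gain and that no statistic of the preceding list does. If the preceding list has size $2^b$, greediness implies that at most a $2^{-b}$ fraction of $V$ has both properties. The successful statistic is one of only $4^b$. There are $\mathcal O(J)$ lists, so spacing the thresholds costs a factor $\mathcal O(J^2)$ in power.

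## 4 More Discussions and Related Work

**On the Tightness of Our Bounds.** None of the three polynomial dependencies can be removed.

**Theorem 4.** *There is a constant $a>0$ such that the following hold.*

*(a) For all $D\ge2$ and $T\ge\max\{D,4\}$, there is a class with $K=1$, $2^D$ models and $R(T)=\mathcal O(D\log T)$ on which every algorithm using $M\le D-\log_2T-1$ bits has worst-case regret at least $T/4$.*

*(b) Let $K=2^m-1$ be sufficiently large and $\log_2K\le M\le aK$. There are a class of $K$ models with $R(n)=\mathcal O(\sqrt{n\log K})$ and a horizon $T\in[K^6,K^7]$ at which every algorithm using $M$ bits has worst-case regret $\Omega\big(\sqrt{KT/(M\log K)}\big)$.*

*(c) Let $D$ be sufficiently large and $D\le M\le2^{D/4}$. There are a class with $K=1$ and at most $2^D$ models, and a horizon $T\in[D,MD^2]$, at which every algorithm using $M$ bits has worst-case regret at least*

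$$\frac{aD}{\log M}\big(R(T)+\sqrt{DT}\big).$$

Part (a) is a counting argument, and part (b) is a reduction to a theorem of Dagan and Shamir [13]. Part (c) adapts the approximate index function of Ben-David and Blais [20]. It shows that the factor $D$ in Theorem 3 persists, up to logarithms, for any storage polynomial in $D$. Its arms have names longer than $M$ bits, so it leaves open what storage polynomial in $\log|\mathcal X|$ can achieve.

**Bandits with Little Storage.** Besides the logistic line of work, small-storage algorithms are known for unstructured bandits [14] and Lipschitz bandits [15]. Each uses the geometry of its class. The one-pass estimators of [1, 4, 5] have two advantages over ours: they are computationally efficient, and they tolerate changing arm sets. The parity lower bounds [11, 12] rule out an analogue of Theorem 1 for general classes when nature chooses the inputs.

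**Techniques.** Halving a version space is classical [16]. Recording only informative steps appears in the simulation of statistical queries by Steinhardt, Valiant and Wager [17]. The batch lengths follow Levin's work investment strategy [18], and the product statistics come from testing by betting [19]. Theorem 2 uses the E2D decision rule [8]. Theorem 3 draws on Foster, Golowich and Han [9], who run algorithms against reference models and localize the optimal value over epochs. To our knowledge, Lemma 1 and the storage guarantees for arbitrary classes are new.

## 5 Conclusion

On a fixed arm set with finitely many outcomes, the history can be discarded in every model class, and about $D+K$ bits are enough. Two questions remain. One is which nonconvex classes have dictionaries that can be searched efficiently. The other is whether storage polynomial in $D$, $K$, $\log|\mathcal X|$ and $\log T$ can remove the factor $D$ from Theorem 3.

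## A Properties of the Divergences

We use the standard facts that $\mathrm{Hel}$ is a metric, $\mathrm{Hel}^2$ is jointly convex, $\mathrm{TV}\le\mathrm{Hel}$, and $\Delta\le2$. For $|z|\le\frac12$,

$$z-2z^2\le\frac z{1+z}\le z.\tag{2}$$

**Property 1.** *If $|\phi|\le1$, then $P[\phi^2]\le3Q[\phi^2]+3\Delta(P,Q)$.*

*Proof.* For each $y$, either $P(y)\le3Q(y)$, or the $y$-th term of $\Delta(P,Q)$ is at least $P(y)/3$. Multiply by $\phi(y)^2\le1$ and sum. ∎

**Property 2.** *Consider two laws on finite sequences. Suppose that along every sequence, the squared Hellinger distances between their one-step conditional laws sum to at most $\delta\le1$. Then their total variation distance is at most $\sqrt\delta$.*

*Proof.* Generate a sequence from the normalized geometric means of the one-step laws. The Hellinger affinity of the two laws is the expectation of $\prod_t(1-\mathrm{Hel}_t^2/2)$ along this sequence, which is at least $1-\delta/2$. Hence their squared Hellinger distance is at most $\delta$. ∎

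## B Omitted Proofs for Section 3

### B.1 Proof of Lemma 1

Fix $V$ and $x$, and write $P_f=f(x)$.

**The center.** Let $\mathcal Z$ be the set of bets $z$ such that $\{z\}$ keeps at most $|V|/2$ models of $V$. It is a finite union of compact sets and contains $0$. Let

$$v=\min_P\max_{z\in\mathcal Z}P\Big[\frac z{1+z}\Big],$$

and let $c=c_V(x)$ be a minimizer.

By the minimax theorem, some $w$ in the convex hull of $\{z/(1+z):z\in\mathcal Z\}$ has $P[w]\ge v$ for all $P$. By Carathéodory's theorem, $w$ is a mixture of at most $K+2$ of these vectors. Add the corresponding bets to the dictionary as singleton tests of level 1. At every model, one of them has power at least $v$.

Say that $f$ has *scale* $h\in\{2,1,\frac12,\dots\}$ if $h/2<\Delta(P_f,c)\le h$. The tests just added give item 3 at all scales $h\le144v$. For each scale $h>\max\{144v,1/T\}$ we add further tests as follows. There are at most $\log_2T+2\le T$ such scales.

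**No statistic has large gain on a majority.** Let

$$\Phi=\{\phi\in[-1,1]^{\mathcal Y}:c[\phi^2]\le h\},\qquad G(\phi,f)=P_f[\phi]-c[\phi].$$

We claim that

$$|\{f\in V:G(\phi,f)>h/4\}|\le|V|/2\quad\text{for every }\phi\in\Phi.\tag{3}$$

Otherwise $z=(h/4+c[\phi]-\phi)/18$ belongs to $\mathcal Z$. By (2) and $h\le2$,

$$v\ge c[z]-2c[z^2]\ge\frac h{72}-\frac{2(h^2/16+h)}{324}\ge\frac h{144},$$

which is a contradiction.

**Greedy lists.** Put

$$\zeta=\frac h{8(J+1)},\qquad g_i=\frac h4+2\zeta(i+1)\quad(-1\le i\le J).$$

Thus $g_{-1}=h/4$ and $g_J=h/2$. Say that $\phi$ *$i$-covers* $f$ if $G(\phi,f)\ge g_i$.

Let $\mathcal C_{-1}$ be empty. For $0\le i\le J$, build a list $\mathcal C_i$ of $2^{2^i}$ elements of $\Phi$, with repetitions allowed. Each element is chosen to $i$-cover as many not yet $i$-covered models of $V$ as possible.

If some $\phi\in\Phi$ $i$-covers $s$ of the models left at the end, then every element of the list newly covered at least $s$ models. Therefore

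$$s\,(2^{2^i}+1)\le|V|.\tag{4}$$

For $i=J$ this forces $s=0$, since $|V|\le2^D\le2^{2^J}$.

If $f$ has scale $h$, the statistic $\phi=(P_f-c)/(P_f+c)$ lies in $\Phi$ and has $G(\phi,f)=\Delta(P_f,c)>g_J$. Hence $\mathcal C_J$ $J$-covers every model of scale $h$.

**The tests.** Let $\eta=\zeta/(48h)$. For $-1\le i<J$ and $\phi\in\mathcal C_{i+1}$, add the test

$$Z_{i,\phi}=\{\eta(\phi-c[\phi]-g_i)\}\cup\{-\eta(\psi-c[\psi]-g_i):\psi\in\mathcal C_i\}$$

with level $b=2^{\max\{i,0\}}\le D$. Its bets are bounded by $3\eta\le\frac12$, and there are at most $2^b+1$ of them.

A model kept by this test has $G(\phi,f)>g_i$ and is not $i$-covered by $\mathcal C_i$. So the test keeps at most $2^{-b}|V|$ models, by (4) if $i\ge0$ and by (3) if $i=-1$.

Each scale contributes at most $4^b$ tests of level $b\ge2$, and at most six of level 1. Since $K+2\le T$, item 2 follows.

**Power.** Let $f\in V$ have scale $h$. Take the smallest $i\in\{-1,\dots,J-1\}$ for which some $\phi\in\mathcal C_{i+1}$ has $G(\phi,f)\ge g_{i+1}-\zeta$. It exists because $\mathcal C_J$ covers $f$. Then

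$$G(\phi,f)\ge g_i+\zeta,\qquad G(\psi,f)<g_i-\zeta\quad\text{for all }\psi\in\mathcal C_i.$$

Thus each bet of $Z_{i,\phi}$ has the form $\eta u$, with $|u|\le3$ and $P_f[u]\ge\zeta$. By Property 1, $u$ has variance at most $6h$ under $P_f$. Hence $P_f[u^2]\le6h+3P_f[u]$, and (2) gives

$$P_f\Big[\frac{\eta u}{1+\eta u}\Big]\ge\eta(1-6\eta)P_f[u]-12\eta^2h\ge\frac{\eta\zeta}2-12\eta^2h=\frac{\zeta^2}{192h}\ge\frac hA.$$

This proves item 3. Finally, delete the tests that keep no model of $V$. By (2), a test with positive power at $f$ keeps $f$, so item 3 is unaffected. ∎

### B.2 Proof of Theorem 1

**Storage.** Let $b_j$ be the level recorded in batch $j$, or $0$ if nothing is recorded. By item 1 of Lemma 1, the version space stays nonempty and $\sum_jb_j\le D$ on every run.

There are thus at most $D$ records, of lengths $2b_j+\mathcal O(\log T)$. They can be decoded in order, since the current $V$ determines both $\widehat p_V$ and the dictionaries. The batch in progress needs $\mathcal O(K\log T)$ further bits.

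**The true model survives.** Condition on the past, the arm $x$ and the length $n$. A test that does not keep $f_*$ has a bet with $f_*(x)[z]\le0$. The product for this bet has expectation at most 1, so the test fires with probability at most $(2T^38^b)^{-1}$.

By item 2, the sum of these probabilities over the dictionary is at most $T^{-2}$. Hence, with probability at least $1-1/T$, we have $f_*\in V_j$ for all $j\le T$.

**Error forces progress.** Suppose that $f_*\in V_j$ and $\delta=\Delta(f_*(x),c_{V_j}(x))>1/T$. Take the test given by item 3, and let $b$ be its level. For each of its bets, the reciprocal of the product has expectation at most $(1-\delta/A)^n$. By Markov's inequality and a union bound, the test fails to fire with probability at most

$$2^{b+1}\cdot2T^38^b\,e^{-n\delta/A}.$$

This is at most $\frac12$ when $n\ge n_0=7AbL/\delta$. Since $1\le n_0\le2^\ell$, we have $\Pr[n\ge n_0]\ge1/(2n_0)$.

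Whenever this test fires, $b_j\ge b$. The expectation of $b_j$ given the past and $x$ is therefore at least $b/(4n_0)=\delta/(28AL)$.

Let $m_j$ be the expectation of $b_j$ given the earlier batches. Averaging over the list $\widehat p_{V_j}$ gives

$$\varepsilon_j\le28AL\,m_j+2/T\quad\text{whenever }f_*\in V_j.\tag{5}$$

**Summing.** Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_j\big(m_j/(2D)-b_j/D\big)$ is a supermartingale. As $\sum_jb_j\le D$, we get

$$\mathbb E\exp\Big(\sum_{j\le T}\frac{m_j}{2D}\Big)\le e.$$

Thus $\sum_{j\le T}m_j\le2D(1+L)$ with probability at least $1-1/T$. By (5), $\sum_{j\le T}\varepsilon_j\le\Gamma-4$ with probability at least $1-2/T$. The sum never exceeds $2T$, so its expectation is at most $\Gamma$.

Finally, the length of a batch is independent of its arm and has mean $1+\ell/2$. The list changes the mean gap by at most $1/T$ per batch. This gives (1). ∎

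### B.3 Proof of Theorem 2

Let $p_V$ minimize $\max_{f\in\mathcal F}\mathbb E_p[\mathrm{gap}_f-4\gamma\Delta(f,c_V)]$. By the minimax theorem, the minimum equals

$$\max_\pi\min_p\ \mathbb E_{f\sim\pi}\mathbb E_p[\mathrm{gap}_f-4\gamma\Delta(f,c_V)].$$

Fix a prior $\pi$, let $\bar f$ be its mean, and draw $f,f'\sim\pi$ independently. At every arm, convexity and the triangle inequality give

$$\mathbb E\,\mathrm{Hel}^2(f,\bar f)\le\mathbb E\,\mathrm{Hel}^2(f,f')\le4\,\mathbb E\,\Delta(f,c_V).$$

So the minimum is at most $\mathrm{dec}_\gamma$, and $\mathbb E_{p_{V_j}}\mathrm{gap}_{f_*}\le\mathrm{dec}_\gamma+4\gamma\varepsilon_j$. The first $T$ batches contain the first $T$ rounds. Apply Theorem 1 with $N=T$. ∎

### B.4 Proof of Theorem 3

#### B.4.1 Main Proof

Put $\xi_n=(10R(n)+\sqrt n)/n$. The following lemma turns a minimax algorithm into an exploration rule. It is proved in Appendix B.4.2.

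**Lemma 2.** *Let $c$ be any model, not necessarily in $\mathcal F$. Let $n\ge1$, $\theta\in[0,1]$ and $\xi>0$. There are a distribution $p$ on arms and a number $\theta'\in\{0,\frac1n,\dots,1\}$ such that the following holds. For every $f\in\mathcal F$ with $|\mu_f-\theta|\le\xi$, writing $\varepsilon=\mathbb E_p\Delta(f,c)$:*

1. *$\mathbb E_p\mathrm{gap}_f\le2001(\xi+\xi_n)(1+n\varepsilon)$.*
2. *If $n\varepsilon\le10^{-3}$, then $|\mu_f-\theta'|\le\xi_n$.*

**The algorithm.** Work in epochs with $n=1,2,4,\dots$, starting from $\theta=0$ and $\xi=1$. In each epoch, restart Algorithm 1 and run it for

$$N=\min\{T,\lceil3000\,\Gamma n\rceil\}$$

batches. Use the pair $(p_V,\theta'_V)$ given by Lemma 2 for $(c_V,n,\theta,\xi)$. At the end of the epoch, replace $\theta$ by a median of $\theta'_{V_1},\dots,\theta'_{V_N}$, and replace $\xi$ by $\xi_n$.

The records contain the batch indices, so they determine this median. Only $n$ and $\theta$ pass to the next epoch, at a cost of $\mathcal O(\log T)$ bits.

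The first epoch with $N=T$ exhausts the horizon. Since $\Gamma\ge D$, there are $\mathcal O(\log T)$ epochs, all with $n\le\lceil T/D\rceil$.

**Regret.** Call an epoch *valid* if it starts with $|\mu_{f_*}-\theta|\le\xi$. The first epoch is valid.

Consider a valid epoch other than the last. With probability at least $1-2/T$, its errors sum to at most $\Gamma$. In that case at most $1000n\Gamma\le N/3$ batches have $n\varepsilon_j>10^{-3}$, and item 2 makes the next epoch valid. Runs containing an invalid epoch therefore contribute $\mathcal O(\log T)$ to the expected regret of the first $T$ rounds.

Since $R$ is nondecreasing, every epoch has $\xi\le2\xi_n$. By (1) and item 1, the expected regret of a valid epoch is

$$\mathcal O\big(\ell\,[1+\xi_n(N+n\Gamma)]\big)=\mathcal O\big(\ell\,\Gamma\,(R(n)+\sqrt n)\big).$$

Summing over epochs proves the theorem. ∎

#### B.4.2 Proof of Lemma 2

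**Construction.** Consider a minimax algorithm for horizon $n$, run against $c$. Let $\mathbb Q$ be the law of this run and $x_1,\dots,x_n$ its arms. The run serves only to define $p$ and $\theta'$; the learner never executes it. Set

$$U_t=\sum_{s\le t}(\theta-r_c(x_s)),\qquad B=n(\xi+\xi_n)\ge1.$$

Let $\tau$ be the first $t$ with $U_t>B$, or $n$ if there is none. Put $m=\mathbb E_{\mathbb Q}\tau\in[1,n]$ and

$$p(x)=\frac1m\,\mathbb E_{\mathbb Q}\sum_{t\le\tau}\mathbb 1\{x_t=x\}.$$

Let $\theta'$ be a $\mathbb Q$-median of $\frac1n\sum_{t\le n}r_c(x_t)$, rounded to the nearest multiple of $1/n$.

**Change of measure.** Fix $f$ as in the statement. Let $I_t=\sum_{s\le t}\Delta(f(x_s),c(x_s))$, and let $\nu$ be the largest $t\in\{0,\dots,n\}$ with $I_t\le1/100$. Define

$$\mathcal E=\Big\{\sum_{t\le\nu}\mathrm{gap}_f(x_t)\le10R(n)\Big\}.$$

Let $\mathbb Q'$ be the law of the run that draws $y_t$ from $f(x_t)$ if $I_t\le1/100$, and from $c(x_t)$ otherwise. This is well defined because $I_t$ is known before $y_t$.

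The sum in $\mathcal E$ has the same law under $\mathbb Q'$ as in a run against $f$. Markov's inequality gives $\mathbb Q'(\mathcal E)\ge0.9$. Property 2 then gives $\mathbb Q(\mathcal E)\ge0.8$.

**The run is rarely cut short.** At every arm, $|r_f-r_c|\le\sqrt{\Delta(f,c)}$. By Cauchy–Schwarz,

$$\sum_{t\le\nu}|r_f(x_t)-r_c(x_t)|\le\sqrt n/10.\tag{6}$$

On $\mathcal E$ we therefore have $U_t\le n\xi+10R(n)+\sqrt n/10\le B$ for all $t\le\nu$. Consequently, on $\mathcal E$ either $\nu=\tau=n$ or $I_\tau>1/100$.

Also $\mathbb E_{\mathbb Q}I_\tau=m\varepsilon$. So if $m\varepsilon\le10^{-3}$, the event $\mathcal E\cap\{\nu=\tau=n\}$ has probability at least $0.7$. In that case $m\ge0.7n$. On that event, (6) gives

$$\Big|\mu_f-\frac1n\sum_{t\le n}r_c(x_t)\Big|\le\frac{10R(n)+\sqrt n/10}n.$$

The median obeys the same bound, and rounding adds at most $1/(2n)$. Since $m\le n$, this proves item 2.

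**The mean gap.** The preceding argument shows that $1/m\le2/n+1000\varepsilon$ in all cases. Moreover, $U_\tau\le B+1\le2B$ and $\sqrt\varepsilon\le\xi_n(1+n\varepsilon)$. Hence

$$\begin{aligned}\mathbb E_p\mathrm{gap}_f&=(\mu_f-\theta)+\frac{\mathbb E_{\mathbb Q}U_\tau}m+\mathbb E_p(r_c-r_f)\\&\le\xi+(\xi+\xi_n)(4+2000n\varepsilon)+\xi_n(1+n\varepsilon).\end{aligned}$$

This implies item 1. ∎

### B.5 Proof of Corollary 1

Pass to a net $\mathcal F$ as in Remark 1, so that $D=\widetilde{\mathcal O}(Kd)$. If Assumption 1 fails because $T$ is too small, the claimed bound is trivial.

**Hellinger distance between logistic models.** For logits $z=Wx$ and $z'=W'x$,

$$\mathrm{Hel}^2=2(1-e^{-\beta}),\qquad \beta=\tfrac12\Psi(z)+\tfrac12\Psi(z')-\Psi\big(\tfrac{z+z'}2\big).$$

Thus $\min\{\beta,1\}\le\mathrm{Hel}^2\le2\beta$. The number $\beta$ is a weighted average of $\frac18\|z-z'\|^2_{\nabla^2\Psi}$ along the segment between $z$ and $z'$.

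Taking a matrix whose only nonzero row is $-Sx^\top/\|x\|_2$ shows that $\kappa\ge e^{S\|x\|_2}$. Hence $\|z-z'\|_2^2\le4S^2\|x\|_2^2\le8\kappa$, and

$$\mathrm{Hel}^2(f_W(x),f_{W'}(x))\ge\|(W-W')x\|_2^2/(8\kappa).\tag{7}$$

**Warm-up.** By the Kiefer–Wolfowitz theorem [21], some distribution $q$ on arms satisfies $\max_x\|Ux\|_2^2\le d\,\mathbb E_q\|Ux\|_2^2$ for all matrices $U$.

Run Algorithm 1 with $p_V\equiv q$ for $N=\lceil32\kappa d\,\Gamma\rceil$ batches. We may assume $N\le T$, since the claim is otherwise trivial. This costs regret $\widetilde{\mathcal O}(\kappa Kd^2)$.

Store the net point $\widehat W$ minimizing $\sum_{j\le N}\mathbb E_q\mathrm{Hel}^2(f_W,c_{V_j})$. By Theorem 1 and the triangle inequality, $\mathbb E_q\mathrm{Hel}^2(f_{\widehat W},f_*)\le4\Gamma/N$ with probability at least $1-2/T$. By (7), the true parameter then lies in

$$\mathcal F'=\{W\in\mathcal F:\max_x\|(W-\widehat W)x\|_2\le1\}.$$

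**The local class.** The quadratic form of $\nabla^2\Psi$ is a variance under the softmax law. It therefore changes by at most a factor $e^2$ when each logit moves by at most 1. For $W,W'\in\mathcal F'$ we also have $\beta\le\frac12$. So $\mathrm{Hel}^2(f_W(x),f_{W'}(x))$ is within a constant factor of $\|W-W'\|_{G_x}^2$, where matrices are vectorized and $G_x=\nabla^2\Psi(\widehat Wx)\otimes xx^\top$.

We now use the decoupling argument of [22]. Draw $W,W'$ independently from any prior on $\mathcal F'$. Let $x_W$ be an optimal arm for $W$, let $p$ be its law, and put $\bar G=\mathbb E_pG_x$. On the support of $p$ we have $\|u\|^2_{G_x}\le\mathrm{tr}(\bar G^+G_x)\|u\|_{\bar G}^2$ for all $u$. By Cauchy–Schwarz,

$$\mathbb E\,\mathbb E_p\mathrm{gap}_{f_W}=\mathbb E[r_{f_W}(x_W)-r_{f_{W'}}(x_W)]\lesssim\mathbb E\|W-W'\|_{G_{x_W}}\le\sqrt{Kd\ \mathbb E\|W-W'\|^2_{\bar G}}.$$

For any reference $\bar f$, the triangle inequality gives $\mathbb E\|W-W'\|_{\bar G}^2\lesssim\mathbb E\,\mathbb E_p\mathrm{Hel}^2(f_W,\bar f)$. The minimax theorem and the AM–GM inequality now give $\mathrm{dec}_\gamma(\mathcal F')=\mathcal O(Kd/\gamma)$. Apply Theorem 2 to $\mathcal F'$ with $\gamma=\sqrt T$. ∎

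### B.6 Proof of Corollary 2

From each trajectory, give Algorithm 1 only the triple $(i,s_i,s_{i+1})$, with $i$ uniform in $\{1,\dots,H\}$. There are $HN_s^2$ such triples. Let $f^\circ(x)$ be their law.

For two Markov chains with the same initial law, the squared Hellinger distance is at most the sum of the squared Hellinger distances between the laws of consecutive pairs [23]. Hence $\mathrm{Hel}^2(f(x),f'(x))\le H\,\mathrm{Hel}^2(f^\circ(x),f'^\circ(x))$.

Let $\widetilde c_V(x)=f'(x)$, where $f'\in\mathcal F$ minimizes $\mathrm{Hel}(f'^\circ(x),c_V(x))$. The triangle inequality gives

$$\Delta(f_*(x),\widetilde c_V(x))\le8H\,\Delta(f_*^\circ(x),c_V(x)).$$

So Theorem 1 holds for the trajectory centers $\widetilde c_V$, with $8H\Gamma$ in place of $\Gamma$. The proofs of Theorems 2 and 3 allow arbitrary centers, and they use the number of outcomes only through Theorem 1. ∎

## C Omitted Proofs for Section 4

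In parts (a) and (c), the reward equals the binary outcome. There we bound the regret averaged over the class, so we may fix the seeds. A deterministic algorithm using $M$ bits has at most $T2^M$ arms that it can ever play.

### C.1 Proof of Theorem 4(a)

Index the models by $\mathbf s\in\{0,1\}^D$. *Probe* $i\le D$ returns 1 with probability $s_i/2$. *Key* $\mathbf v\in\{0,1\}^D$ returns $\mathbb 1\{\mathbf v=\mathbf s\}$.

Pulling each probe $\lceil\log_2(DT)\rceil$ times identifies $\mathbf s$ with probability at least $1-1/T$. Hence $R(T)=\mathcal O(D\log T)$.

If $T2^M\le2^{D-1}$, the correct key is never played under at least half of the models. Every other arm has gap at least $\frac12$. ∎

### C.2 Proof of Theorem 4(b)

For nonempty $I\subseteq\{1,\dots,m\}$, let $P_I(y)=2^{-m}(1+\epsilon\prod_{i\in I}y_i)$ on $\{\pm1\}^m$. Theorem 3 of [13] gives a constant $C$ with the following property. Suppose that each of several parties holds $n\ge K^6$ independent samples from $P_I$, and that $\epsilon\le1/(C\sqrt{n\ln K})$. Then any randomized protocol that identifies every $I$ with probability at least $2/3$ communicates at least

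$$\frac K{C\epsilon^2n\log(K^2/(n\epsilon^2))}$$

bits. Take $n=K^6$ and $\epsilon=1/(C\sqrt{n\ln K})$. The bound is then at least $a_1K$ for a constant $a_1\in(0,1]$.

Index both models and arms by the sets $I$. Under model $I$, every arm produces $y\sim P_I$. Arm $I'$ earns $(1+\prod_{i\in I'}y_i)/2$, so each wrong arm has gap $\epsilon/2$. The outcome reveals the rewards of all arms, so exponential weights gives regret $\mathcal O(\sqrt{t\log K})$ at every horizon $t$.

Let $u=\lfloor a_1K/(12M)\rfloor$ and $T=un$. If $a\le a_1/12$, then $1\le u\le K$. Suppose an algorithm using $M$ bits has regret at most $\epsilon T/6$ under every model. Then its arm in a uniformly random round equals $I$ with probability at least $2/3$.

Now $u$ parties can announce such a round, simulate the algorithm by passing its state along, and announce the arm of that round. They communicate at most

$$uM+\lceil\log_2T\rceil+\lceil\log_2K\rceil\le11uM<a_1K$$

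bits, which is a contradiction. The worst-case regret therefore exceeds

$$\frac{\epsilon T}6=\frac1{6C}\sqrt{\frac{uT}{\ln K}}=\Omega\bigg(\sqrt{\frac{KT}{M\log K}}\bigg).\qquad∎$$

### C.3 Proof of Theorem 4(c)

**The instance.** Put

$$k=MD,\qquad\lambda=32\ln(20Dk),\qquad\epsilon=\sqrt{\lambda/k},\qquad T=\lfloor Dk/(8\lambda)\rfloor.$$

For large $D$, we have $\epsilon\le\frac12$, $D\le T\le Dk$ and $\lambda=\mathcal O(\log M)$.

A model is a vector $\mathbf s\in\{\pm1\}^k$. Probe $i\le k$ returns 1 with probability $(1+\epsilon s_i)/2$. Key $\mathbf v\in\{\pm1\}^k$ is *good* if $\langle\mathbf v,\mathbf s\rangle\ge\epsilon k/2$. Good keys return 1 and other keys return 0. Every arm other than a good key has gap at least $\frac14$.

With unlimited storage, pull each probe once and play the observed signs as a key. By Hoeffding's inequality, this key is good with probability at least $1-e^{-\lambda/8}\ge\frac12$. Repeating until success gives $R(T)\le2(k+1)$ for any class of such models. Since $k\ge D^2$, also $\sqrt{DT}\le k$.

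It now suffices to find $2^D$ models on which every algorithm using $M$ bits has average regret at least $T/6$.

**A uniformly random model.** Consider the modified run in which all keys return 0. It agrees with the real run until a good key is first played. Let $\mathbf s$ be uniform on $\{\pm1\}^k$.

After $t$ rounds, the posterior is a product law with some mean $\mathbf m_t$. A probe with observed sign $y$ changes one coordinate from $m$ to $(m+\epsilon y)/(1+\epsilon my)$, a change of at most $2\epsilon$. For a fixed key, the maximal form of Azuma's inequality gives

$$\Pr\Big[\max_{t\le T}\langle\mathbf v,\mathbf m_t\rangle\ge\frac{\epsilon k}4\Big]\le e^{-k^2/(128T)}\le e^{-M\lambda/16}\le\frac{2^{-M}}{20T}.$$

If key $\mathbf v_t$ is played in round $t$, Hoeffding's inequality under the posterior gives

$$\Pr\Big[\langle\mathbf v_t,\mathbf s-\mathbf m_{t-1}\rangle\ge\frac{\epsilon k}4\Big]\le e^{-\lambda/32}\le\frac1{20T}.$$

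Take a union bound over the $T2^M$ playable keys in the first estimate, and over the rounds in the second. A good key is played with probability at most $1/10$.

**Reducing to $2^D$ models.** For a history $\omega$ of the modified run, let $\Lambda_{\mathbf s}(\omega)=\prod(1+\epsilon y_ts_{x_t})$, where the product is over probe rounds and $y_t$ is the observed sign. This is the likelihood ratio with respect to the law $\mathbb P_0$ in which all probes are fair coins. We have

$$\mathbb E_{\mathbf s}\Lambda_{\mathbf s}=\mathbb E_0\Lambda_{\mathbf s}^2\le(1+\epsilon^2)^T\le e^{D/8}.$$

Define

$$g_\omega(\mathbf s)=\min\{\Lambda_{\mathbf s}(\omega),10e^{D/8}\}\cdot\mathbb 1\{\omega\text{ contains a key that is good for }\mathbf s\}.$$

By Markov's inequality,

$$\mathbb E_0\,g_\omega(\mathbf s)\le\mathbb P_{\mathbf s}[\text{a good key is played}]\le\mathbb E_0\,g_\omega(\mathbf s)+\tfrac1{10}.\tag{8}$$

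There are at most $2^{(k+2)T}$ functions $g_\omega$, and they do not depend on the algorithm. Draw $2^D$ models independently and uniformly. By Hoeffding's inequality, the sample average of a given $g_\omega$ exceeds its mean by more than $1/10$ with probability at most $\exp(-2^De^{-D/4}/5000)$.

Since $(k+2)T=\mathcal O(2^{D/2}D^3)$, for large $D$ some sample has no such excess for any $\omega$. Take this sample as $\mathcal F$.

By (8) and the bound for a uniform model, every algorithm using $M$ bits plays a good key with probability at most $3/10$, averaged over the sample. Its average regret is therefore at least $0.7\,T/4\ge T/6$. ∎
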